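# Inference for optimal treatment length strategies and quality-adjusted lifetimes with any number of landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patients with a progressive disease are seen many times, and treatment may start at any visit. Existing inference for the quality-adjusted lifetime under the best treatment length strategy fixes the number $K$ of visits. It also needs a positivity condition that cannot hold when $K$ grows. We remove both restrictions. Our estimator of the optimal value has error of order
$$r_n=\min\{(K/n)^{1/2},\ (K\rho/n)^{s/(2s+1)}\},$$
where $s>2$ is the smoothness of the value in the coefficients of the strategy, and $\rho\in[1/K,1]$ bounds the amount by which the decision score overshoots its threshold. We prove that this rate is minimax optimal. Wald intervals are valid under a nondegeneracy condition, even if the optimal strategy is not unique. The treatment and censoring hazards must have finite sectional variation, but the outcome regressions are unrestricted. When $\rho=1/K$, there is no restriction on $K$. In contrast, maximizing an inverse probability weighted estimator can fail as soon as $K\gg n^{1/5}$.

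## 1 Introduction

### 1.1 Motivation

A patient with amyotrophic lateral sclerosis (ALS) returns to the clinic every few weeks, and a feeding tube may be placed at any visit. Placement may lengthen life while lowering its quality, so quality-adjusted lifetime is a natural criterion (Zhao and Tsiatis, 1997). Sun, Ertefaie, Duttweiler and Johnson (2024) studied strategies that start treatment when a linear score first crosses zero. They maximize an inverse probability weighted (IPW) estimator whose weights come from an undersmoothed highly adaptive lasso. Their main result, Theorem 3, states that the maximum is an asymptotically linear estimator of the optimal value.

That theorem fixes the number $K$ of visits, or landmarks, and requires each treatment path to have probability bounded away from zero. Treatment starts only once, however, so one of the $K$ starting times has probability at most $1/K$. The condition must therefore fail as visits become more frequent. This matters in their ALS analysis, where $n=481$ and $K=30$. In their second simulation scenario, coverage for this estimator falls from 0.92–0.94 at $K=6$ to 0.85–0.86 at $K=25$, and is restored by an empirically tuned correction. We determine what can be achieved for every $K$.

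### 1.2 Optimal Treatment Strategies with Many Decision Points

Nie, Brunskill and Wager (2021) prove regret bounds for when-to-treat rules under rate conditions on estimated propensities and outcome regressions. They take treatment probabilities of order $1/K$, and we adopt that scaling. Wolf, Mitra and Ertefaie (2026) extend the undersmoothed IPW method of Ertefaie et al. (2023) to stochastic policies with many decisions, while retaining strong positivity.

In continuous time, Johnson and Tsiatis (2005) model the response to treatment duration. Zhao, Ying and Xu (2026) and Martinussen, Knudsen and Rytgaard (2026) obtain regular estimands by switching to stochastic interventions. We keep the best deterministic strategy as the target.

A separate literature obtains inference when only one nuisance function is well behaved (Hirshberg and Wager, 2021; Wang and Shah, 2024; van der Laan, Luedtke and Carone, 2024; Gu, 2026). Our outcome fit follows the principle of Wang and Shah and of Gu: its residuals should be nearly orthogonal to the possible errors of the propensity fit. As in Tan (2020), we get this orthogonality from the optimality conditions of a lasso.

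We also borrow several established devices:

- separate training samples for the nuisance functions (Newey and Robins, 2018);
- evaluation of a learned rule on new data (Luedtke and van der Laan, 2016);
- locating an extremum before estimating its height (Akhavan, Gogolashvili and Tsybakov, 2022);
- medians of independent estimates (Nemirovsky and Yudin, 1983).

Jiang et al. (2017) and Sun et al. smooth each decision indicator. We instead average whole strategies against a higher-order kernel.

### 1.3 Our contribution

First, we extend the conclusion of Theorem 3 of Sun et al. to a growing number of landmarks. Theorem 1 gives a linear expansion, the rate $r_n$ and confidence intervals whenever $K\rho/n\to0$. It needs neither their variation bound on the outcome regressions nor their undersmoothing assumption. Theorem 2 gives conditions under which the influence function is the efficient one for $K=o(n)$, and recovers their conclusion for fixed $K$.

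Second, Theorem 3 gives a matching lower bound, with no logarithmic gap. It also shows that $K\rho/n\to0$ is necessary for uniform consistency.

Third, Theorem 4 shows that a new estimator is needed. The maximized IPW estimator can overshoot by an unbounded number of standard errors once $K\gg n\rho^4$, even with known weights.

| Covariate increments | $\rho$ | Minimax rate | Maximized IPW can fail once |
|---|---|---|---|
| $O(1/K)$ | $1/K$ | $\min\{(K/n)^{1/2},n^{-s/(2s+1)}\}$ | $K\gg n^{1/5}$ |
| $O(K^{-1/2})$ | $K^{-1/2}$ | $\min\{(K/n)^{1/2},(K^{1/2}/n)^{s/(2s+1)}\}$ | $K\gg n^{1/3}$ |
| Bounded | $1$ | $(K/n)^{1/2}$ | not addressed |

The first two rows assume that no patient meets the rule at baseline.

## 2 Preliminaries

### 2.1 Notation

We use the data structure of Sun et al. There are $n$ independent and identically distributed subjects and landmarks $0=l_0<\dots<l_K$. Let $U$ be the quality-adjusted lifetime, and fix a target $x$. A subject is at risk while alive, uncensored and short of $x$ units of quality-adjusted time.

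For a subject at risk at $l_j$, we record covariates, including a vector $Z_j\in\mathbb R^q$ with first coordinate one. The treatment status $A_j$ and the censoring indicator $C_j(x)$ follow. We have $A_0=0$, and treatment continues once started. Let $\Gamma$ be the index of the landmark at which it starts, with $\Gamma=\infty$ if it never does. The outcome $Y\in[0,1]$ is either $I(U>x)$ or $\min(U,x)/x$. It is set to zero for censored subjects.

List the variables $C_0(x),A_1,C_1(x),\dots,A_K,C_K(x)$ as *nodes* $k=1,\dots,\bar k$, where $\bar k=2K+1$. We use the following notation.

- $j(k)$ is the landmark of node $k$, and $k_j$ is the treatment node of landmark $j$.
- $\mathcal F_k$ is the history just before node $k$, and $\mathcal F_{\bar k+1}$ contains all of the subject's data.
- $e_k=1$ if the subject is at risk and, at a treatment node, still untreated. Otherwise $e_k=0$.
- $N_k\le e_k$ indicates that treatment starts, or censoring occurs, at node $k$.
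- $h_k=P(N_k=1\mid\mathcal F_k)$ is the hazard.

### 2.2 Causal Estimands and Estimating Equations

Strategy $\eta$ starts treatment at
$$\tau^\eta=\min\{j\ge1:e_{k_j}=1,\ \eta^\top Z_j\ge0\},\qquad \min\emptyset=\infty,$$
and prevents censoring. Its prescribed action $a_k^\eta$ equals one at the treatment node of landmark $\tau^\eta$ and zero at all other nodes. Put $p_k^\eta=h_k$ if $a_k^\eta=1$ and $p_k^\eta=1-h_k$ otherwise. Define
$$W_k^\eta=\prod_{i\le k}\frac{I(N_i=a_i^\eta)}{p_i^\eta},\qquad W_0^\eta=1,\qquad W^\eta=W_{\bar k}^\eta,\qquad c_k^\eta=\frac{e_k}{Kp_k^\eta}.$$
Thus $W^\eta$ is the weight used by Sun et al. Write $E^\eta(\cdot)=E(W^\eta\,\cdot)$ and
$$\psi(\eta)=E^\eta Y,\qquad \psi_{opt}=\max_{\eta\in\mathcal E}\psi(\eta),$$
where $\mathcal E$ is a compact subset of the unit sphere. Let $\mathcal E_{opt}$ be the set of maximizers, and let $\mathcal E_t$ be the closed $t$-neighborhood of $\mathcal E$ in $\mathbb R^q$.

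The outcome regressions are $Q_k^\eta=E^\eta(Y\mid\mathcal F_k)\in[0,1]$. For $\mathcal F_k$-measurable variables $f_k\in[0,1]$, let
$$\varphi^\eta[f]=W^\eta Y-\sum_k(W_k^\eta-W_{k-1}^\eta)f_k .$$
The efficient influence function of $\psi(\eta)$ is $D^\eta=\varphi^\eta[Q^\eta]-\psi(\eta)$ (van der Laan and Robins, 2003). It is the IPW estimating function minus its projection on the treatment and censoring scores.

## 3 Estimation

The estimator uses the constants $M\ge2$, $s>2$ and $\rho\in[1/K,1]$ of Section 4.1.

### 3.1 Highly Adaptive Lasso for a Mixture of Strategies

If $f(\xi)=\beta([0,\xi])$ for a signed measure $\beta$ on a unit cube, the sectional variation norm $\|f\|_v$ is the total variation of $\beta$. We have $|f|\le\|f\|_v$ and $\|fg\|_v\le\|f\|_v\|g\|_v$.

Let $X_k\in[0,1]^d$ be an $\mathcal F_k$-measurable summary of the history, which may include time. Its first coordinate is one at treatment nodes and zero at censoring nodes. We model $h_k=e_k\alpha(X_k)/K$, with $\alpha$ in the convex class
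$$\mathcal A=\{f:\ \|f\|_v\le M,\quad 0\le f\le(1-1/M)K,\quad f(\xi)\ge1/M\text{ if }\xi_1=1\}.$$

Let $\mu$ be a probability distribution on strategies. For each subject, define
$$\omega_j=\mu\{\eta:\tau^\eta=j\}\quad(1\le j\le K),\qquad\omega_0=\omega_\infty=0 .$$
Let $B\ge1$ be a number such that $K\omega_j\le CB$ for a constant $C$. Take two independent training samples of size $n_1$, with empirical averages $\mathbb P_{(1)}$ and $\mathbb P_{(2)}$. Their effective size is $m=n_1/B$.

On the first sample, we fit one highly adaptive lasso (Benkeser and van der Laan, 2016) pooled over all nodes:
$$\hat\alpha\in\arg\min_{f\in\mathcal A}\ \mathbb P_{(1)}\sum_ke_kw_k\{N_k-f(X_k)/K\}^2,\qquad w_k=1+K\omega_{j(k)\wedge\Gamma}.\tag{1}$$
The weights $w_k$ emphasize the small share of person-time at which the strategies call for treatment. Hats on $p_k^\eta$, $W_k^\eta$ and $c_k^\eta$ indicate that $\hat\alpha$ replaces $\alpha$.

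Let $\langle t\rangle=\min\{1,\max(0,t)\}$ and $\ell(t,y)=\int_y^t(\langle z\rangle-y)\,dz$. For functions $f$ on $[0,1]^{d+1}$, define the random measure
$$\Lambda_2(f)=\int\hat W^\eta\sum_k\hat c_k^\eta f(X_k,a_k^\eta)\,d\mu(\eta).$$
On the second sample, compute
$$\hat g\in\arg\min_g\ \mathbb P_{(2)}\Lambda_2\{\ell(g,Y)\}+\lambda\|g\|_v,\qquad\lambda=m^{-5/9},\qquad\hat Q=\langle\hat g\rangle.\tag{2}$$

Both fits are finite convex programs. Indeed, form the product grid of the observed coordinates together with 0 and 1. Rounding every knot up to this grid preserves the fitted values and the constraints, and does not increase the norm.

With $\hat Q_k^\eta=\hat Q(X_k,a_k^\eta)$, the estimating function for $\int\psi\,d\mu$ is
$$\hat\varphi_\mu=\int\hat\varphi^\eta\,d\mu(\eta),\qquad\hat\varphi^\eta=\hat W^\eta Y-\sum_k(\hat W_k^\eta-\hat W_{k-1}^\eta)\hat Q_k^\eta .$$

### 3.2 Smoothing over Strategies

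Let $\kappa$ be a smooth kernel supported in the unit ball of $\mathbb R^q$. It has integral one and vanishing moments of degrees $1,\dots,\lfloor s\rfloor$. Write $\kappa=\gamma_+\kappa_+-\gamma_-\kappa_-$, where $\kappa_\pm$ are its positive and negative parts, normalized to be densities.

Let $\mu^\pm$ be the law of $\eta+b\vartheta$ when $\vartheta\sim\kappa_\pm$. Apply Section 3.1 to both laws, with the same training samples and with $B$ equal to
$$B(b)=K\min(1,\rho/b),\qquad B(0)=K .$$
Set
$$\hat\varphi_{\eta,b}=\gamma_+\hat\varphi_{\mu^+}-\gamma_-\hat\varphi_{\mu^-}.$$
For $b=0$, this is $\hat\varphi^\eta$. Define
$$r_n=\min\{(K/n)^{1/2},(K\rho/n)^{s/(2s+1)}\},\qquad b_n=r_n^{1/s}.$$
The second term of the minimum is smaller exactly when $b_n>\rho$. In either case, $B(b_n)=nr_n^2$.

### 3.3 Locating and Evaluating the Optimal Strategy

*Location.* Let $L=\lceil\log^2(1/r_n)\rceil$. Set aside $L$ blocks, each containing three samples of size $\lfloor n/L^2\rfloor$. Choose an $r_n$-net in $\mathcal E_{2b_n}$ with $O(r_n^{-q})$ points. At each net point $\eta$ and in each block, fit $\hat\varphi_{\eta,b_n}$ on two samples and average it over the third.

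Let $\tilde\psi(\eta)$ be the median of the $L$ results, and extend $\tilde\psi$ by using the nearest net point. Put
$$\check\psi(\eta)=\int\tilde\psi(\eta+b_n\vartheta)\kappa(\vartheta)\,d\vartheta,\qquad\hat\eta\in\arg\max_{\mathcal E}\check\psi .$$

*Evaluation.* Choose $b\in[0,b_n]$ and let $\epsilon_n=\{B(b)/n\}^{1/2}\ge r_n$. Fit $\hat\varphi=\hat\varphi_{\hat\eta,b}$ on two new samples of size $\lfloor n/\log(1/\epsilon_n)\rfloor$. On the remaining $n'$ subjects, compute
$$\hat\psi=\mathbb P_{n'}\hat\varphi,\qquad\hat\sigma^2=\mathbb P_{n'}(\hat\varphi-\hat\psi)^2 .$$
If $\epsilon_n\to0$, then $n'/n\to1$.

## 4 Theoretical properties

### 4.1 Coarsening and smoothness assumptions

The quantities $K$ and $\rho$, and the law $P$, may vary arbitrarily with $n$. The quantities $q,d,s,M$ and $\mathcal E$ are fixed.

**Assumption 1 (Identification).** Consistency and sequential randomization hold for treatment and censoring, as in Assumptions 1a and 1b of Sun et al.

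Under this assumption, $\psi(\eta)$ is the counterfactual probability that $U>x$, or the counterfactual restricted mean divided by $x$. The assumption is used only for this interpretation.

**Assumption 2 (Hazards).** $h_k=e_k\alpha(X_k)/K$ for some $\alpha\in\mathcal A$.

For fixed $K$, take $X_k$ to contain the node label and the whole history. Assumption 2 then follows from the bounded covariates, strong positivity and finite-variation hazards assumed by Sun et al. For growing $K$, it requires the hazards to depend on a summary of fixed dimension. No Markov property is imposed on covariates or outcomes.

**Assumption 3 (Value function).** On $\mathcal E_{1/M}$, the value $\psi$ agrees with a function on $\mathbb R^q$ whose Hölder norm of order $s$ is at most $M$. Moreover,
$$\psi_{opt}-\psi(\eta)\ge\operatorname{dist}(\eta,\mathcal E_{opt})^2/M\qquad(\eta\in\mathcal E).$$

The proof of Sun et al. takes $\psi$ to be smooth and expands it around a unique maximizer. Assumption 3 quantifies the smoothness and adds a curvature condition. It allows several maximizers, including boundary points.

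**Assumption 4 (Overshoot).** Almost surely, $\eta^\top Z_{\tau^\eta}\le M\rho$ for all $\eta\in\mathcal E_{1/M}$ with $\tau^\eta<\infty$.

For bounded covariates, this always holds with $\rho=1$ and $M$ large enough. It holds with a smaller $\rho$ if $\eta^\top Z_0<0$ on $\mathcal E_{1/M}$ and $\|Z_j-Z_{j-1}\|\le M\rho/2$.

The last assumption is needed only for studentization. Let $v_j$ be the conditional variance of $Y$ given $\mathcal F_{k_j}$ when treatment starts at landmark $j$ and censoring is prevented.

**Assumption 5 (Nondegeneracy).** For every $\eta\in\mathcal E$ within $1/M$ of $\mathcal E_{opt}$, the following event has probability at least $1/M$. The set $\{\tau^{\eta'}:\|\eta'-\eta\|\le b\}$ has at most $M\max(1,b/\rho)$ elements, and each element $j$ is finite with $v_j\ge1/M$.

For $b=0$, this says that a positive fraction of patients reach the threshold while their outcome is still uncertain.

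### 4.2 Nonparametric Estimator of the Optimal Value

Below, $P$ applied to a fitted function averages over a new subject with the fit held fixed.

**Theorem 1.** *Suppose that Assumptions 2–4 hold, $b\in[0,b_n]$ and $\epsilon_n\to0$.*

1. *The selected strategy satisfies*
$$\operatorname{dist}(\hat\eta,\mathcal E_{opt})=O_p(Lr_n^{1-1/s}),\qquad\psi_{opt}-\psi(\hat\eta)=O_p(L^2r_n^{2-2/s})=o_p(r_n).$$
2. *We have $P\hat\varphi^2=O\{B(b)\}$ and*
$$\hat\psi-\psi_{opt}=(\mathbb P_{n'}-P)\hat\varphi+O(b^s)+o_p(\epsilon_n).$$
*In particular, $b=b_n$ gives $\hat\psi-\psi_{opt}=O_p(r_n)$ whenever $K\rho/n\to0$.*
3. *If also $b^s=o(\epsilon_n)$ and Assumption 5 holds, then*
$$n^{1/2}(\hat\psi-\psi_{opt})/\hat\sigma\to_dN(0,1).$$

The sequence of laws is arbitrary, so these conclusions are uniform over the model. Letting $b/b_n\to0$ slowly gives intervals whose length exceeds $r_n$ by an arbitrarily slowly growing factor.

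The next result identifies the influence function when the evaluation step uses no smoothing.

**Theorem 2.** *Suppose that Assumptions 2–4 hold, $K=o(n)$ and $b=0$. Let $\eta_n$ be either $\hat\eta$ or a nonrandom maximizer, and suppose that $\theta_n=P(\tau^{\hat\eta}\ne\tau^{\eta_n})\to_p0$. Suppose also that there are $[0,1]$-valued functions $g_n$, depending on the data only through $\eta_n$, such that*
$$\|g_n\|_v\le(n/K)^{1/2},\qquad E^{\eta_n}\sum_kc_k^{\eta_n}\{g_n(X_k,a_k^{\eta_n})-Q_k^{\eta_n}\}^2\to_p0.\tag{3}$$
*Then*
$$\hat\psi-\psi_{opt}=\mathbb P_{n'}D^{\eta_n}+o_p\{(K/n)^{1/2}\}.$$

Condition (3) requires no rate of approximation. The condition on $\theta_n$ is automatic for $\eta_n=\hat\eta$.

For a unique maximizer $\eta_{opt}$, suppose that $\|Z_j\|\le M$ and $P(e_{k_j}=1,|\eta_{opt}^\top Z_j|\le t)\le Mt$ for all $j$ and $t>0$. A union bound then gives $\theta_n\le M^2K\|\hat\eta-\eta_{opt}\|$. With $\rho=1/K$, Theorem 1 yields $\theta_n\to_p0$ for $K=o(n^{(s-1)/(2s+1)}/\log^2n)$. This exponent exceeds $1/5$.

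**Corollary 1.** *Let $K$ and $P$ be fixed, with bounded covariates, and let $X_k$ contain the node label and the whole history. Suppose that Assumptions 2 and 3 hold, the maximizer $\eta_{opt}$ is unique, and no $\eta_{opt}^\top Z_j$ has an atom at zero. With $\rho=1$ and $b=0$,*
$$n^{1/2}(\hat\psi-\psi_{opt})=n^{-1/2}\sum_{i=1}^nD^{\eta_{opt}}(O_i)+o_p(1),$$
*where $O_i$ denotes the data of subject $i$.*

This is the conclusion of Theorem 3 of Sun et al., obtained for our estimator with no condition on the outcome regressions.

### 4.3 Optimality and the Failure of Direct Maximization

Both negative results already hold for thresholds on one covariate. Take $Y=I(U>x)$, $q=2$, $d=1$ and
$$\mathcal E=\{(-t,1)/(1+t^2)^{1/2}:1/8\le t\le3/8\}.$$
Let $M$ be sufficiently large, depending only on $s$.

**Theorem 3.** *There is $c>0$ such that, for all $n\ge1$, $K\ge2$ and $\rho\in[1/K,1]$, every estimator $\bar\psi$ satisfies*
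$$\sup_PP\{|\bar\psi-\psi_{opt}|\ge c\min(r_n,1)\}\ge1/4 .$$
*The supremum is over laws satisfying Assumptions 2–4. The bound holds even if the hazards and the covariate process are known.*

In the absence of censoring, the normalized IPW estimator has the form
$$\hat\psi^{ipw}(\eta)=\frac{\sum_iI(\tau_i^\eta=\Gamma_i)Y_i/\hat H_i}{\sum_iI(\tau_i^\eta=\Gamma_i)/\hat H_i},\qquad 0/0=0 .$$

**Theorem 4.** *Suppose that $K/n\to0$ and $K/(n\rho^4)\to\infty$. There are laws satisfying Assumptions 1–5, with constant treatment hazard and no censoring, under which*
$$(n/K)^{1/2}\Big\{\max_{\eta\in\mathcal E}\hat\psi^{ipw}(\eta)-\psi_{opt}\Big\}\to_p+\infty .$$
*This holds for any positive $\hat H_1,\dots,\hat H_n$ computed without the outcomes.*

The theorem covers the true weights. It also covers the cross-fitted, undersmoothed weights of Sun et al., which use only covariate and treatment data under these laws. Any interval centered at the maximum with length $O_p\{(K/n)^{1/2}\}$, the order of the standard error for one strategy, has coverage tending to zero.

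## 5 Discussion

Adding landmarks initially reduces the effective sample size to $n/K$. Once the overshoot is smaller than the bandwidth, neighboring strategies supply useful information about one another. For covariates with increments of order $1/K$, the loss stops at $K\asymp n^{1/(2s+1)}$, and further landmarks do not change the rate.

Our estimator differs from that of Sun et al. in using an outcome fit and a separate evaluation sample. It also takes $M$, $s$ and $\rho$ as inputs, although $\rho=1$ is always available for bounded covariates. We have not treated adaptation to these constants. The sample splits were chosen for the asymptotic theory, and we have not studied their finite-sample performance.

## Appendix

Constants $C,c>0$ may change from line to line. They never depend on $n$, $K$, $\rho$, $b$ or $P$. We omit the superscript $\eta$ when it is clear.

### A.1 Bounds on the weights

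The variable $W_k$ is $\mathcal F_{k+1}$-measurable, and $E(W_k\mid\mathcal F_k)=W_{k-1}$. Hence $E^\eta f_k=E(W_{k-1}f_k)$ for bounded $\mathcal F_k$-measurable $f_k$.

For any member of $\mathcal A$, we have $h_k\le M/K$ and $1-h_k\ge1/M$. Therefore
$$\prod_k(1-h_k)^{-1}\le\exp\Big\{\sum_k\frac{h_k}{1-h_k}\Big\}\le e^{3M^2}.$$
At most one node has $a_k=1$, and there $1/M\le c_k\le M$. At the other nodes, $e_k/K\le c_k\le Me_k/K$. It follows that
$$\sum_kc_k\le C,\qquad1-p_k\le Mc_k,\qquad W_k\le C[1+KI\{\tau^\eta=\Gamma\le j(k)\}].\tag{A.1}$$
If $a_k=1$, then $W_{k-1}\le C$ and $\tau^\eta=j(k)\le\Gamma$. Treating this case and the case $a_k=0$ separately gives
$$W_{k-1}c_k\le Ce_k[K^{-1}+I\{\tau^\eta=j(k)\wedge\Gamma\}].\tag{A.2}$$
These bounds also hold with hats.

Fix $\mu$ and $B$ as in Section 3.1, and put $\Omega=1+K\omega_\Gamma\le CB$. Since $\omega_j$ is $\mathcal F_{k_j}$-measurable and $\sum_j\omega_j\le1$,
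$$E\Omega=1+K\sum_jE(\omega_jh_{k_j})\le1+M .$$
The sequence $\hat W_k$ is nondecreasing until it drops to zero, where it stays. Thus $|\hat\varphi^\eta|\le3\max_k\hat W_k$, and
$$|\hat\varphi_\mu|\le C\Omega\le CB,\qquad P\hat\varphi_\mu^2\le CB.\tag{A.3}$$
The same bounds hold for $\int\varphi^\eta[f]\,d\mu$.

Define
$$\Lambda_0(f)=K^{-1}\sum_ke_kw_kf(X_k),\qquad\Lambda_1(f)=\sum_kN_kw_kf(X_k),\qquad\nu=E\Lambda_0 .$$
Then $\Lambda_0(1)\le5\Omega$, so $\nu(1)\le C$. Each subject has at most two events, so $\Lambda_1(1)\le CB$. Since $w_k$ is $\mathcal F_k$-measurable, $E\Lambda_1(f)=\nu(\alpha f)$.

To compare true and fitted weights, put
$$u(\xi,a)=(2a-1)(\alpha-\hat\alpha)(\xi),\quad u_k=u(X_k,a_k),\quad\Pi_k=\prod_{i\le k}\frac{p_i}{\hat p_i},\quad\Upsilon=\sum_kc_k|u_k| .$$
The variable $\Pi_k$ is $\mathcal F_k$-measurable and at most $C$. Also $\Pi_0=1$, $\hat W_k=\Pi_kW_k$ and $\hat c_k\le Cc_k$. The identity $p_k/\hat p_k=1+\hat c_ku_k$ gives
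$$\Pi_k-\Pi_{k-1}=\Pi_{k-1}\hat c_ku_k,\qquad\sum_k|\Pi_k-\Pi_{k-1}|\le C\Upsilon.\tag{A.4}$$
Apply the Cauchy–Schwarz inequality, and then integrate (A.2) over $\mu$. This yields
$$\int E^\eta\Upsilon^2d\mu\le C\int E^\eta\sum_kc_ku_k^2\,d\mu\le C\nu\{(\hat\alpha-\alpha)^2\}.\tag{A.5}$$
The weights in (1) were chosen so that no factor of $K$ appears here.

Finally, $E(|W_k-W_{k-1}|\mid\mathcal F_k)=2(1-p_k)W_{k-1}\le2Mc_kW_{k-1}$, and
$$(\hat W_k-\hat W_{k-1})-(W_k-W_{k-1})=(\Pi_k-1)(W_k-W_{k-1})+(\Pi_k-\Pi_{k-1})W_{k-1}.$$
Summing over $k$ and using (A.1) and (A.4), we obtain
$$P|\hat\varphi^\eta-\varphi^\eta[\hat Q^\eta]|\le CE^\eta\Upsilon,\qquad P|\varphi^\eta[f]-\varphi^\eta[f']|\le CE^\eta\sum_kc_k|f_k-f_k'|.\tag{A.6}$$

### A.2 Empirical process bounds

Gao (2013) and Bibaut and van der Laan (2019) give entropy bounds of the following type. We include a proof because we need a bound that holds for every measure.

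**Lemma A1.** *For every probability measure $\pi$ on $[0,1]^d$ and $0<\epsilon\le1$,*
$$\log N(\epsilon,\{f:\|f\|_v\le1\},L_2(\pi))\le C_d\,\epsilon^{-1}\log^{2d+1}(e/\epsilon).$$

*Proof.* In coordinate $i$, group the knots $t\in[0,1]$ by the value of $\lfloor\pi(\xi_i\ge t)/\epsilon^2\rfloor$, and choose one representative from each group. Replacing knots by representatives changes every orthant indicator by at most $d^{1/2}\epsilon$ in $L_2(\pi)$. By Minkowski's inequality, it changes $f$ by at most the same amount.

The new function depends only on the ranks of the coordinates among the representatives. It is a combination of upper orthants of $\{0,\dots,2^l-1\}^d$, where $l\le C\log(e/\epsilon)$, and its coefficients have $\ell_1$ norm at most one.

Each integer interval $[t,2^l)$ is a disjoint union of dyadic intervals, with at most one of each length. Each orthant is therefore a disjoint union of dyadic boxes, with at most one of each of $S=(l+1)^d$ shapes. So the function is a sum of $S$ pieces. Each piece combines disjoint boxes of one shape, with coefficients of $\ell_1$ norm at most one.

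Round these coefficients toward zero to multiples of $\epsilon/S$. The total uniform error is at most $\epsilon$. Each rounded piece has at most $(2^{ld+1}+1)^{S/\epsilon}$ possible values. The logarithm of the total count is thus at most $CS^2l/\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

For a class with envelope $F$, let
$$J(\delta)=\sup_R\int_0^\delta\{1+\log N(\epsilon\|F\|_{R,2},\cdot,L_2(R))\}^{1/2}d\epsilon,$$
where $R$ ranges over finitely supported probability measures. We use two published inequalities:
$$E\sup_f|(\mathbb P_{n_1}-P)f|\le CJ(1)\|F\|_{P,2}\,n_1^{-1/2},\tag{A.7}$$
and, if $0<\delta<1$ and $Pf^2<\delta^2PF^2$ throughout the class,
$$E\sup_f|(\mathbb P_{n_1}-P)f|\le C\Big\{\frac{J(\delta)\|F\|_{P,2}}{n_1^{1/2}}+\frac{J(\delta)^2\|F\|_\infty}{\delta^2n_1}\Big\}.\tag{A.8}$$
These are Theorem 2.14.1 of van der Vaart and Wellner (1996) and the rescaled Theorem 2.1 of van der Vaart and Wellner (2011). Their measurability conditions hold here by pointwise approximation with rational knots and coefficients.

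**Lemma A2.** *Let $\Xi$ be a signed measure with finitely many atoms on $[0,1]^d$, determined by one subject's data.*

*(a) If $\chi:\mathbb R\to[0,1]$ is 2-Lipschitz and $V\ge1$, then*
$$E\sup_{\|g\|_v\le V}|(\mathbb P_{n_1}-P)\Xi(\chi\circ g)|\le C\big[V\,P\{|\Xi|(1)^2\}/n_1\big]^{1/2}\log^{d+1/2}(eV).$$

*(b) Suppose that $\Xi\ge0$, $\Xi(1)\le CB$ and $E\Xi\le C\nu$. Let $0<\delta<1$. Taking the supremum over $g$ with $\|g\|_v\le C$ and $\nu(g^2)<C\delta^2$,*
$$E\sup_g|(\mathbb P_{n_1}-P)\Xi(g)|\le C\{(\delta/m)^{1/2}\log^{d+1/2}(e/\delta)+(m\delta)^{-1}\log^{2d+1}(e/\delta)\}.$$

*Proof.* Put $F_0=|\Xi|(1)$. For any $R$, the Cauchy–Schwarz inequality gives
$$R\{\Xi(f-f')^2\}\le(RF_0^2)\,\pi\{(f-f')^2\},\qquad\pi=R(F_0|\Xi|)/RF_0^2 .$$
Since $\pi$ is a probability measure, Lemma A1 bounds the uniform covering numbers relative to $F_0$.

In (a), this gives $J(1)\le CV^{1/2}\log^{d+1/2}(eV)$, and (A.7) applies.

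In (b), take $F=C(F_0+B^{1/2})$ with a sufficiently large constant. Then $PF^2\asymp B$ and $F\le CB$. Also $P\Xi(g)^2\le CB\nu(g^2)<\delta^2PF^2$ and $J(\delta)\le C\delta^{1/2}\log^{d+1/2}(e/\delta)$. Now apply (A.8). ∎

### A.3 The bias for a mixture of strategies

**Proposition A1.** *Suppose that Assumption 2 holds, $K\omega_j\le CB$ almost surely, and $m=n_1/B\to\infty$. Put $\delta=m^{-1/3}\log^{d+1}m$ and $V=m^{5/9}\log m$. With probability tending to one, uniformly in $P$, $K$ and $\mu$,*
$$\nu\{(\hat\alpha-\alpha)^2\}\le\delta^2,\qquad\|\hat g\|_v\le V,\qquad\Big|P\hat\varphi_\mu-\int\psi\,d\mu\Big|\le m^{-11/20}.$$

*Proof.* **Step 1: The hazard fit.** After multiplication by $K$, the loss in (1) at $f$ minus the loss at $\alpha$ is
$$\Lambda_0(f^2-\alpha^2)-2\Lambda_1(f-\alpha).$$
Its mean is $\nu\{(f-\alpha)^2\}$.

Suppose that the first claim fails. By convexity, some $f$ between $\alpha$ and $\hat\alpha$ has mean excess loss $\delta^2$ and nonpositive empirical excess loss. Both $f-\alpha$ and $f^2-\alpha^2$ have variation norm at most $C$ and $L_2(\nu)$ norm at most $C\delta$. By Lemma A2(b) and Markov's inequality, this event has probability at most
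$$C\delta^{-2}\{(\delta/m)^{1/2}\log^{d+1/2}m+(m\delta)^{-1}\log^{2d+1}m\}\to0 .$$
From now on, condition on a first sample for which the first claim holds.

**Step 2: The outcome fit.** The loss $\ell(t,y)$ is convex in $t$, with derivative $\langle t\rangle-y$. For $y\in[0,1]$,
$$(\langle t\rangle-y)^2\le2\ell(t,y)\le(t-y)^2.\tag{A.9}$$
By (A.1), $\Lambda_2(1)\le C\Omega$. Comparing $\hat g$ with zero in (2) gives
$$\lambda\|\hat g\|_v\le\mathbb P_{(2)}\Lambda_2(1)/2=O_p(1),$$
which proves the second claim.

Next compare $\hat g$ with $\hat g\pm tu$, and let $t\downarrow0$. This gives
$$|\mathbb P_{(2)}\Lambda_2\{u(Y-\hat Q)\}|\le\lambda\|u\|_v\le6M\lambda .$$
The signed measure $\Xi=u\Lambda_2$ satisfies
$$P\{|\Xi|(1)^2\}\le CB\,P\Lambda_2(u^2)\le CB\delta^2,$$
by (A.5). Apply Lemma A2(a), in dimension $d+1$, to $\Xi(\hat Q)$. Apply Chebyshev's inequality to $Y\Xi(1)$. Together they give
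$$|P\Lambda_2\{u(Y-\hat Q)\}|\le6M\lambda+O_p\{\delta(V/m)^{1/2}\log^{d+3/2}m\}=O_p(m^{-5/9}\log^{2d+3}m).\tag{A.10}$$

**Step 3: The bias.** Both $\Pi_k$ and $\hat Q_k$ are $\mathcal F_k$-measurable, so
$$P\{(\hat W_k-\hat W_{k-1})\hat Q_k\}=E^\eta\{(\Pi_k-\Pi_{k-1})\hat Q_k\}.$$
Also $P(\hat WY)-\psi(\eta)=E^\eta\{(\Pi_{\bar k}-1)Y\}$. By (A.4),
$$P\hat\varphi_\mu-\int\psi\,d\mu=\int E^\eta\sum_k\Pi_{k-1}\hat c_ku_k(Y-\hat Q_k)\,d\mu .$$
Replacing $\Pi_{k-1}$ by $\Pi_{\bar k}$ turns the right side into $P\Lambda_2\{u(Y-\hat Q)\}$. By (A.4) and (A.5), this replacement costs at most $C\int E^\eta\Upsilon^2d\mu\le C\delta^2$. The last claim follows from (A.10), because $11/20<5/9$. ∎

### A.4 Proof of Theorem 1

Consider $\mu^\pm$ with center in $\mathcal E_{2b_n}$ and bandwidth $b\le b_n$. For large $n$, their supports lie in $\mathcal E_{1/M}$. By Assumption 4, the strategies in these supports with $\tau^\eta=j$ lie in the slab
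$$\{\eta:0\le\eta^\top Z_j\le M\rho\}.$$
The slab has width at most $M\rho$, since $\|Z_j\|\ge1$. The densities $\kappa_\pm$ are bounded, so $K\omega_j\le CB(b)$. Thus (A.3) and Proposition A1 apply to both mixtures.

By Taylor's theorem and the moment conditions on $\kappa$, smoothing at bandwidth $b$ changes $\psi$ by at most $Cb^s$. It changes the gradient by at most $Cb^{s-1}$.

**Step 1: The selected strategy.** In each location block, $m\asymp(Lr_n)^{-2}\to\infty$. Fix a net point. By Proposition A1, (A.3) and Chebyshev's inequality, a block estimate is within $CLr_n$ of $\psi$ with probability at least $3/4$. This holds for all large $n$, uniformly over the net.

By Hoeffding's inequality, the median violates this bound with probability at most $e^{-L/8}$. Since $r_n^{-q}e^{-L/8}\to0$ and $\psi$ is Lipschitz,
$$\sup_{\mathcal E_{2b_n}}|\tilde\psi-\psi|\le CLr_n$$
with probability tending to one. On this event, differentiating the kernel gives
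$$\sup_{\mathcal E_{b_n}}|\check\psi-\psi|\le CLr_n,\qquad\sup_{\mathcal E_{b_n}}\|\nabla(\check\psi-\psi)\|\le CLr_n^{1-1/s}.$$

Let $\eta^*$ be a maximizer nearest to $\hat\eta$. Assumption 3 and the inequality $\check\psi(\hat\eta)\ge\check\psi(\eta^*)$ imply
$$\|\hat\eta-\eta^*\|^2/M\le\psi_{opt}-\psi(\hat\eta)\le(\check\psi-\psi)(\hat\eta)-(\check\psi-\psi)(\eta^*).$$
The right side is at most $CLr_n$, which is $o(b_n^2)$ because $s>2$. Hence the segment from $\eta^*$ to $\hat\eta$ lies in $\mathcal E_{b_n}$. The mean value theorem now bounds the right side by $CLr_n^{1-1/s}\|\hat\eta-\eta^*\|$. This proves part 1.

**Step 2: The expansion.** Condition on $\hat\eta$, and write $B=B(b)$. The final training samples have $m\asymp\epsilon_n^{-2}/\log(1/\epsilon_n)$, so $m^{-11/20}=o(\epsilon_n)$. Proposition A1 gives
$$P\hat\varphi=\psi(\hat\eta)+O(b^s)+o_p(\epsilon_n).$$
Part 1 allows us to replace $\psi(\hat\eta)$ by $\psi_{opt}$. Together with (A.3) and Chebyshev's inequality, this proves part 2.

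**Step 3: A lower bound for the variance.** Let $\varphi_0$ be $\hat\varphi$ with the true weights in place of the fitted weights, keeping both outcome fits. By (A.5) and (A.6), $P|\hat\varphi-\varphi_0|=o_p(1)$. The difference is bounded by $CB$, so
$$P(\hat\varphi-\varphi_0)^2=o_p(B).\tag{A.11}$$

Put $Q_{\bar k+1}=Y$. Summation by parts gives
$$\varphi^\eta[f]=Q_1+\sum_kW_k(Q_{k+1}-Q_k)+\sum_k(W_k-W_{k-1})(Q_k-f_k).$$
The $k$th term of the second sum is measurable given $(\mathcal F_k,N_k)$, and has mean zero given $\mathcal F_k$. The $k$th term of the first sum is $\mathcal F_{k+1}$-measurable and has mean zero given $\mathcal F_k$. It vanishes unless $N_k=a_k$, so it also has mean zero given $(\mathcal F_k,N_k)$.

All these terms are therefore martingale differences for one filtration. They remain so after integration over $\eta$. With the signed measure $\mu=\gamma_+\mu^+-\gamma_-\mu^-$, orthogonality yields
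$$\operatorname{var}(\varphi_0)\ge\sum_kE\Big\{\int W_k^\eta(Q_{k+1}^\eta-Q_k^\eta)\,d\mu\Big\}^2 .$$

Let $\omega_j=\mu\{\tau^\eta=j\}$, and use the superscript $[j]$ for the strategy that starts treatment at landmark $j$. If $\Gamma=j$ and $k\ge k_j$, only strategies with $\tau^\eta=j$ contribute to the integral. It then equals
$$\omega_jW_k^{[j]}(Q_{k+1}^{[j]}-Q_k^{[j]}).$$
For $k\ge k_j$, this expression vanishes off $\{\Gamma=j\}$. Whenever it is nonzero, $W_k^{[j]}\ge K/M$. Hence
$$\operatorname{var}(\varphi_0)\ge\frac KM\sum_jE^{[j]}\Big\{\omega_j^2\sum_{k\ge k_j}(Q_{k+1}^{[j]}-Q_k^{[j]})^2\Big\}=\frac KM\sum_jE^{[j]}(\omega_j^2v_j)\ge\frac KM\,E\sum_j\omega_j^2v_j .$$
The last step uses $W^{[j]}_{k_j-1}\ge1$ when $e_{k_j}=1$.

By part 1, Assumption 5 applies at $\hat\eta$ with probability tending to one. On the event in that assumption, $\sum_j\omega_j=1$, and at most $M\max(1,b/\rho)$ terms are nonzero. The Cauchy–Schwarz inequality gives $\operatorname{var}(\varphi_0)\ge B/M^4$. By (A.11), $\sigma_n^2=\operatorname{var}(\hat\varphi)\ge cB$ with probability tending to one.

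**Step 4: Asymptotic normality.** Given the training data, the evaluation summands are independent and identically distributed, and bounded by $CB$. The Berry–Esseen bound for their standardized mean is therefore
$$CB/(\sigma_n\sqrt{n'})\le C\epsilon_n\to0 .$$
Moreover, $P\hat\varphi^4\le CB^3$. Chebyshev's inequality gives $\hat\sigma^2/\sigma_n^2=1+O_p(\epsilon_n)$. Part 3 now follows from part 2. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

Here $\mu$ is the point mass at $\hat\eta$, and $B=K$.

We first bound the cost of replacing $\hat\eta$ by $\eta_n$. If $\tau^\eta=\tau^{\eta'}$, the two strategies have the same actions and weights. The event $\{\tau^\eta=j\ne\tau^{\eta'}\}$ belongs to $\mathcal F_{k_j}$, so
$$KP(\Gamma=\tau^\eta<\infty,\ \tau^\eta\ne\tau^{\eta'})\le MP(\tau^\eta\ne\tau^{\eta'}).\tag{A.12}$$
The same holds with $\eta$ and $\eta'$ interchanged. With (A.1), this gives
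$$P|\varphi^{\hat\eta}[\hat Q^{\hat\eta}]-\varphi^{\eta_n}[\hat Q^{\eta_n}]|\le C\theta_n.\tag{A.13}$$

For $[0,1]$-valued $f$, define
$$\mathcal R(f)=E^{\eta_n}\sum_kc_k^{\eta_n}\{f(X_k,a_k^{\eta_n})-Y\}^2 .$$
By (A.4), $|\Pi_{\bar k}\hat c_k-c_k|\le Cc_k\Upsilon$. Combining this with (A.5) and (A.12) gives
$$\sup_f|P\Lambda_2\{(f-Y)^2\}-\mathcal R(f)|\le C(E^{\hat\eta}\Upsilon+\theta_n)=o_p(1).$$

By (2) and (A.9),
$$\mathbb P_{(2)}\Lambda_2\{(\hat Q-Y)^2\}\le\mathbb P_{(2)}\Lambda_2\{(g_n-Y)^2\}+2\lambda\|g_n\|_v .$$
Since $m\asymp(n/K)/\log(n/K)$, the last term tends to zero, and $\|g_n\|_v\le V$ for large $n$.

Expand the squares. Apply Lemma A2(a) to $\Lambda_2$ with $\chi(t)=\langle t\rangle^2$, to $Y\Lambda_2$ with $\chi(t)=\langle t\rangle$, and to $Y^2\Lambda_2$ with $\chi=1$. Both empirical averages may then be replaced by expectations, at a cost of $O_p\{(V/m)^{1/2}\log^{d+3/2}m\}=o_p(1)$. Thus
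$$\mathcal R(\hat Q)\le\mathcal R(g_n)+o_p(1).$$

Because $Q_k^{\eta_n}$ is a conditional mean, $\mathcal R(f)$ equals $E^{\eta_n}\sum_kc_k\{f(X_k,a_k)-Q_k\}^2$ plus a term free of $f$. Condition (3) therefore yields
$$E^{\eta_n}\sum_kc_k(\hat Q_k-Q_k)^2=o_p(1).$$
Now (A.6) and (A.13) give $P|\hat\varphi-\varphi^{\eta_n}[Q^{\eta_n}]|=o_p(1)$. This difference is bounded by $CK$, so its second moment is $o_p(K)$. Chebyshev's inequality and part 2 of Theorem 1 prove Theorem 2.

For Corollary 1, take $\eta_n=\eta_{opt}$. Consistency of $\hat\eta$ and the absence of atoms imply $\theta_n\to_p0$. The variables $Q_k^{\eta_{opt}}$ are given by one fixed measurable function of $X_k$. Step functions on finite grids have finite sectional variation, and they are dense in $L_2$ of every finite measure on the cube. Hence (3) holds. Finally, $n'/n\to1$, so including the training subjects changes the average of $D^{\eta_{opt}}$ by $o_p(n^{-1/2})$. ∎

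### A.6 Proof of Theorem 3

**Step 1: A family of laws.** Let $\zeta$ be uniform on $(0,1)$, and put
$$Z_j=(1,z_j),\qquad z_j=\min\{\rho(j-1+\zeta),3\}.$$
There is no censoring, and the treatment hazard is $1/(2K)$. Quality of life is one, and $x>l_K$. The lifetime takes two values, one in $(l_K,x)$ and one above $x$. Given the covariates and treatment, $Y$ is Bernoulli with mean $f(z_\Gamma)$ if $\Gamma<\infty$, and with mean $1/2$ otherwise.

For large $M$, each $\eta=(\eta_0,\eta_1)\in\mathcal E_{1/M}$ is a threshold rule with $t=-\eta_0/\eta_1\in(0,1/2]$. Since $\rho(K-1)\ge1/2$, every covariate path reaches $t$. Its value at the first crossing is uniform on $[t,t+\rho)$. Thus Assumptions 2 and 4 hold, and
$$\psi(\eta)=\rho^{-1}\int_t^{t+\rho}f(z)\,dz .$$

**Step 2: Two alternatives.** Take
$$f_0(z)=\tfrac12-\tfrac1{32}(z-\tfrac14-\tfrac\rho2)^2,$$
which lies in $[1/4,1/2]$ on $[0,3]$. Its value function is
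$$\psi_0=\tfrac12-\tfrac{\rho^2}{384}-\tfrac1{32}(t-\tfrac14)^2 .$$

Let $r=\min(r_n,1)$ and $a=\max(\rho,r^{1/s})\le1$. Choose a smooth $[0,1]$-valued function $\chi$ that equals one on $[0,1]$ and vanishes outside $[-1,2]$. For a small constant $c_0>0$, put
$$f_1(z)=f_0(z)+c_0r\,\chi\{(z-1/4)/a\}.$$
The perturbation has Hölder norm of order $s$ at most $Cc_0r/a^s\le Cc_0$. So does its moving average.

For small $c_0$, therefore, $f_1\in[1/4,3/4]$ on $[0,3]$, and both value functions have second derivative in $t$ at most $-1/32$. The map $\eta\mapsto t$ is smooth, and $\|\eta-\eta'\|\le|t-t'|$ on $\mathcal E$. Hence both laws, $P_0$ and $P_1$, satisfy Assumption 3. Evaluating at $t=1/4$ shows that their optimal values differ by at least $c_0r$.

**Step 3: Testing.** The index $\Gamma$ is independent of $\zeta$, and $P(\Gamma=j)\le1/(2K)$. Also $f_1(3)=f_0(3)$. Consequently,
$$\mathrm{KL}(P_1^n,P_0^n)\le\frac{Cn}{K}\sum_{j=1}^KE(f_1-f_0)^2(z_j)\le\frac{Cn}{K\rho}\int(f_1-f_0)^2\le Cc_0^2\,\frac{nr^2a}{K\rho}.$$
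By the definition of $r_n$,
$$\frac{nr^2a}{K\rho}=\max\Big(\frac{nr^2}{K},\frac{nr^{2+1/s}}{K\rho}\Big)\le1 .$$
For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. The events that $\bar\psi$ is at distance less than $c_0r/2$ from each of the two optimal values are disjoint. The two error probabilities therefore sum to at least $1/2$. ∎

### A.7 Proof of Theorem 4

Use the law $P_0$ of Section A.6. It satisfies Assumption 5 for all sufficiently small $b$. Indeed, $v_j\ge3/16$, and a subject is never treated with probability at least $1/2$. For such a subject, the strategies in a ball of radius $b$ have finite crossing indices, with at most $C(1+b/\rho)$ distinct values.

The hypotheses imply $\rho\to0$ and $\rho^2=o\{(K/n)^{1/2}\}$. Fix integers $J$ and $G$, and consider the thresholds
$$t_l=1/4+l\rho,\qquad l=1,\dots,J .$$
They are admissible for large $n$. Let $I_l$ be the set of subjects who follow threshold $t_l$. These subjects have $z_\Gamma\in[t_l,t_l+\rho)$, so the sets $I_l$ are disjoint. Each subject belongs to $I_l$ with probability between $1/(4K)$ and $1/(2K)$. With probability tending to one,
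$$n/(8K)\le|I_l|\le n/K\qquad(l=1,\dots,J).$$

Condition on everything except the outcomes. The estimate at $t_l$ is $\sum_{i\in I_l}\pi_iY_i$, with positive weights $\pi_i$ that sum to one. Its conditional mean is at least
$$\tfrac12-(J+1)^2\rho^2/32\ge\psi_{opt}-o\{(K/n)^{1/2}\}.$$

Split $I_l$ into $G$ nonempty groups, each of size at most $2n/(KG)$. For group $g$, put
$$S_g=\sum_{i\in g}\pi_i(Y_i-EY_i),\qquad s_g^2=\sum_{i\in g}\pi_i^2 .$$
Then $3s_g^2/16\le ES_g^2\le s_g^2$ and $ES_g^4\le Cs_g^4$. Hölder's inequality gives $ES_g^+=E|S_g|/2\ge cs_g$. The Paley–Zygmund inequality applied to $S_g^+$ then gives $P(S_g\ge c_1s_g)\ge c_1$ for an absolute constant $c_1>0$. By the Cauchy–Schwarz inequality,
$$\sum_gs_g\ge\{KG/(2n)\}^{1/2}\sum_{i\in I_l}\pi_i=\{KG/(2n)\}^{1/2}.$$

The groups are conditionally independent. So, with conditional probability at least $c_1^G$, the estimate at $t_l$ exceeds its mean by at least $c_1\{KG/(2n)\}^{1/2}$. These events are conditionally independent across $l$. It follows that
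$$\liminf_nP\Big[(n/K)^{1/2}\Big\{\max_\eta\hat\psi^{ipw}(\eta)-\psi_{opt}\Big\}\ge c_1G^{1/2}/2\Big]\ge1-(1-c_1^G)^J .$$
Let $J\to\infty$. Since $G$ is arbitrary, the theorem follows. ∎
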